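\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of the Greedy-Applicability of Gaussian Mixture, Discrete, and Radial Arm Features in the Sparse Linear Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse linear contextual bandit problem, the greedy policy has sublinear regret when the arm features it selects are diverse enough. Ichikawa et al.\ (2024) showed that one independent arm can supply this diversity if its features follow a Gaussian mixture, a radial mixture, or a suitable low-rank Gaussian mixture or discrete distribution. Their proof computes the second moment matrix of the selected features, separately for the Gaussian and radial classes. We prove the theorem for all four classes without computing this matrix. A covering argument reduces diversity to the condition that the selected feature avoids each fixed hyperplane through the origin with probability bounded away from zero. This condition is immediate for distributions with a density, and takes one chain of inequalities for the other classes. The proof is uniform over the parameter of the policy, and it shows that an arm with a density need not be independent of the others.
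\end{abstract}

\section{Introduction}
In the linear contextual bandit problem, a learner repeatedly sees one feature vector per arm, picks an arm, and earns a reward whose mean is linear in the chosen feature. When the features are high-dimensional and the reward parameter is sparse, a natural strategy is to estimate the parameter by LASSO and play the arm that looks best. This greedy strategy does not need to know the sparsity \citep{oh,ariu}. Its analysis, however, needs a lower bound on the compatibility constant of the Gram matrix of the selected features. Feature distributions that guarantee such a bound are called greedy-applicable.

\citet{ichikawa} gave four classes of such distributions that need no symmetry about the origin. Suppose that one arm is independent of the rest and is selected with probability bounded below. Their main result (Theorems 2--4 and Corollary 3.1 there) says that it then suffices for this arm to follow a Gaussian mixture, low-rank Gaussian mixture, discrete, or radial mixture basis. For Gaussian components, they rotate the coordinates, differentiate a weighted moment generating function twice, and diagonalize and minimize the resulting quadratic form. The low-rank and discrete classes are reached by a limit, and the radial class by a second moment computation of its own.

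In this paper, we replace these computations by a question about hyperplanes. Firstly, we show that it suffices to bound from below, for each fixed direction $V$, the probability that the selected feature is not orthogonal to $V$. The bound may depend on $V$ in any way, because compactness restores uniformity. Secondly, we observe that each mixture component in the four classes gives each hyperplane probability zero or one, which makes this probability easy to bound. The two steps are written in full in Appendices \ref{proof:cover} and \ref{proof:main}, and they rely on no earlier result about bandits.

Section \ref{section:related} reviews earlier work, and Section \ref{section:preliminary} fixes the setting and the four classes. Section \ref{section:main} states the lemma and the theorem, followed by some complements. Section \ref{section:application} treats the combinatorial and dense settings, and Section \ref{section:conclusion} concludes. Proofs are in the appendix.

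\section{Related Works}
\label{section:related}
For sparse linear bandits, \citet{oh} and \citet{ariu} obtained diversity under greedy selection from relaxed symmetry and balanced covariance. In the dense setting, \citet{bastani} worked under a covariate diversity condition. \citet{kannan} and \citet{sivakumar} studied adversarial features with Gaussian perturbations. The notion of greedy-applicability, the four classes, and the theorem reproved here are due to \citet{ichikawa}. We know of no other proof of that theorem.

The closest work in method uses anti-concentration. \citet[Assumption 2]{ren} assume constants $\gamma,\rho>0$ such that the greedily selected feature $X$ satisfies $\Pr((V^\top X)^2\ge\gamma)\ge\rho$ for all unit vectors $V$ and all policy parameters. Their Lemma 1 lists sufficient conditions, each of which constrains every arm. \citet{li} and \citet{chakraborty} impose a quantitative anti-concentration bound on every arm. Bounding a quadratic form from below through such a probability is also the starting point of the small-ball method \citep{km}. We borrow this idea and combine it with a standard finite-cover argument. Our observation is that no quantitative estimate has to be assumed or verified. This lets one argument handle unbounded densities, singular components, and $K-1$ arbitrary arms.

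More recently, \citet{kim} proved polylogarithmic regret for the greedy algorithm under a growth condition on the gradient of the log-density. \citet{lee} analyzed a forced-sampling algorithm under a margin condition and compatibility on the optimal arm. These results concern different hypotheses and are not used here.

\section{Preliminary}
\label{section:preliminary}
\subsection{Problem Setup}
In round $t$, features $X_1^t,\dots,X_K^t\in\R^d$ are drawn from a joint distribution $P$, independently of the history $\mathcal{F}'_{t-1}$ of the earlier rounds. The learner picks $a_t\in[K]$ and observes $X_{a_t}^{t\top}\beta^*$ plus noise. Let $\cS$ be the support of $\beta^*$, with $s_0=|\cS|\ge1$.

We write $(X_1,\dots,X_K)$ for a generic draw from $P$. For $\beta\in\R^d$, let $a(\beta)$ be an index maximizing the score $\beta^\top X_k$, with ties broken uniformly at random.
\begin{assumption}
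\label{assumption:greedy}
In round $t$, the learner applies the rule $a(\beta_{t-1})$ to the current features, where $\beta_{t-1}\in\R^d$ is any $\mathcal{F}'_{t-1}$-measurable vector.
\end{assumption}

\subsection{The Compatibility Constant}
Let $\tilde G_\beta:=\E[X_{a(\beta)}X_{a(\beta)}^\top]$. Under Assumption \ref{assumption:greedy}, the expected Gram matrix is
\begin{equation}
\label{eq:average}
\bar G_t:=\frac1t\sum_{s=1}^t\E\bigl[X^s_{a_s}X^{s\top}_{a_s}\mid\mathcal{F}'_{s-1}\bigr]=\frac1t\sum_{s=1}^t\tilde G_{\beta_{s-1}}.
\end{equation}
We allow infinite second moments by reading $V^\top\tilde G_\beta V$ as $\E[(V^\top X_{a(\beta)})^2]\in[0,\infty]$. The compatibility constant $\phi_\cS(M)\ge0$ of a positive semi-definite matrix $M$ is given by
\[
\phi_\cS(M)^2:=s_0\inf_{V\in\cC}V^\top MV,\qquad
\cC:=\Bigl\{V\in\R^d:\ \sum_{j\in\cS}|V_j|=1,\ \sum_{j\notin\cS}|V_j|\le3\Bigr\}.
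\]
This is the usual definition with the scale of $V$ fixed. The set $\cC$ is compact and does not contain $0$.
\begin{definition}
For $\phi_0>0$, the distribution $P$ is \emph{$\phi_0$-greedy-applicable} if $\phi_\cS(\bar G_t)>\phi_0$ for every $t\ge1$ and every policy satisfying Assumption \ref{assumption:greedy}. It is \emph{greedy-applicable} if this holds for some $\phi_0>0$.
\end{definition}
Apart from boundedness, this is the only property of the features that enters the regret analysis of the greedy LASSO algorithm \citep[Lemma 4]{ichikawa}.

\subsection{Assumptions and Bases for the Arm Feature Distribution}
Fix an arm $i$. The following are Assumptions 6 and 7 of \citet{ichikawa}.
\begin{assumption}
\label{assumption:indep}
The feature $X_i$ is independent of $(X_k)_{k\ne i}$.
\end{assumption}
\begin{assumption}
\label{assumption:select}
$\inf_{\beta\in\R^d}\Pr(a(\beta)=i)>0$.
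\end{assumption}

Two of the four classes are defined through certain coefficients, which we recall first. Let $f_\beta(y)$ be the probability that arm $i$ is selected when its score is set to $y$, averaged over the other arms and the tie-breaking. Consider a Gaussian distribution $\mathcal{N}(\mu_n,\Sigma_n)$, possibly singular, with second moment $M_n:=\Sigma_n+\mu_n\mu_n^\top$. With $Z$ standard normal and $h_n(z):=f_\beta\bigl(\beta^\top\mu_n+z\sqrt{\beta^\top\Sigma_n\beta}\bigr)$, set
\begin{gather}
g_{1n}:=\E[h_n(Z)],\qquad g_{2n}:=\E[Zh_n(Z)],\qquad g_{3n}:=\E[(Z^2-1)h_n(Z)],\nonumber\\
\label{eq:coef}
c_n(\beta):=g_{1n}-\tfrac12\Bigl(\sqrt{g_{3n}^2+4g_{2n}^2}-g_{3n}\Bigr).
\end{gather}
These are the coefficients of \citet{ichikawa}, including the value $c_n(\beta)=f_\beta(\beta^\top\mu_n)$ that they assign when $\beta^\top\Sigma_n\beta=0$. Our main proof uses only the inequality $c_n(\beta)\le g_{1n}$, which is visible from Eq.~\eqref{eq:coef}.

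\begin{definition}[Definitions 4--7 of \citealp{ichikawa}]
\label{def:bases}
Each of the following is a finite mixture with positive weights $w_1,\dots,w_N$ summing to one.
\begin{itemize}
\item \emph{Gaussian mixture basis} $P_{GM}$: the components are $\mathcal{N}(\mu_n,\Sigma_n)$ with $\Sigma_n\succ0$.
\item \emph{Low-rank Gaussian mixture basis} $P_{LGM}$: the components are $\mathcal{N}(\mu_n,\Sigma_n)$ with $\Sigma_n\succeq0$, and for some $\phi_*>0$,
\begin{equation}
\label{eq:LGM}
\inf_{\beta\in\R^d}\phi_\cS\Bigl(\sum_{n=1}^Nw_nc_n(\beta)M_n\Bigr)\ge\phi_*.
\end{equation}
\item \emph{Discrete basis} $P_D$: a low-rank Gaussian mixture basis with every $\Sigma_n=0$.
\item \emph{Radial mixture basis} $P_R$: the $n$th component has a density on $\R^d$ that depends only on $\|x-\mu_n\|_2$.
\end{itemize}
\end{definition}

\section{Investigation of Greedy-Applicability through Hyperplanes}
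\label{section:main}
\subsection{A Criterion}
For $V\in\cC$, define
\[
p(V):=\inf_{\beta\in\R^d}\Pr\bigl(V^\top X_{a(\beta)}\ne0\bigr).
\]
This number records how often the selected feature lies off the hyperplane $V^\perp$, and ignores how far off it lies. The following lemma holds for every $P$.
\begin{lemma}
\label{lemma:cover}
If $p(V)>0$ for each $V\in\cC$, then $P$ is greedy-applicable.
\end{lemma}
The reason is that the event that some arm lies very close to $V^\perp$, but not on it, has small probability and does not depend on $\beta$. Discarding this event gives a lower bound valid for all $\beta$ and all directions near $V$.

\subsection{The Four Bases}
We can now state the theorem of \citet{ichikawa}.
\begin{theorem}
\label{theorem:main}
Under Assumptions \ref{assumption:greedy}, \ref{assumption:indep}, and \ref{assumption:select}, if the distribution of $X_i$ is $P_{GM}$, $P_{LGM}$, $P_D$, or $P_R$, then $P$ is greedy-applicable.
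\end{theorem}
For $P_{GM}$ and $P_R$, hyperplanes have probability zero, so Assumption \ref{assumption:select} gives $p(V)>0$ directly. For $P_{LGM}$ and $P_D$, Eq.~\eqref{eq:LGM} forces the policy to select components that are not contained in $V^\perp$.

\begin{remark}
For $P_{GM}$ and $P_R$, the original proofs show positive definiteness for each fixed $\beta$, and do not write out the passage to a bound uniform in $\beta$. Here that step is included in the proof of Lemma \ref{lemma:cover}.
\end{remark}
\begin{remark}
\label{remark:density}
For these two classes, our proof uses only Assumption \ref{assumption:select} and the existence of a density for $X_i$. It therefore applies to any density, with any dependence among the arms. If every arm has a marginal density, then $p(V)=1$, and Assumption \ref{assumption:select} can be dropped as well.
\end{remark}

\subsection{Mixtures, Explicit Coefficients, and a Converse}
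Theorem \ref{theorem:main} does not depend on the results in this subsection. The first is the mixture principle, Theorem 1 of \citet{ichikawa}. Their argument for it is already short, and we include it for completeness.
\begin{theorem}
\label{theorem:mixture}
Let $P=c\tilde P+(1-c)Q$, where $0<c<1$ and $Q$ is any distribution. If $\tilde P$ is $\phi_0$-greedy-applicable, then $P$ is $c\phi_0$-greedy-applicable.
\end{theorem}

Their Gaussian computation also yields an explicit matrix inequality (their Lemma 6). It can be recovered in a few lines, with the same coefficients, by recognizing $c_n(\beta)$ as the least eigenvalue of a $2\times2$ moment matrix.
\begin{lemma}
\label{lemma:explicit}
Under Assumption \ref{assumption:indep}, if $X_i\sim\sum_nw_n\mathcal{N}(\mu_n,\Sigma_n)$ with $\Sigma_n\succeq0$, then $\tilde G_\beta\succeq\sum_nw_nc_n(\beta)M_n$ for every $\beta$. If all $\Sigma_n\succ0$ and Assumption \ref{assumption:select} holds, then all $c_n(\beta)>0$.
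\end{lemma}
Together with Eq.~\eqref{eq:average}, this gives the explicit bound $\phi_\cS(\bar G_t)\ge\phi_*$ for $P_{LGM}$ and $P_D$. Finally, the criterion of Lemma \ref{lemma:cover} is exact when second moments exist.
\begin{theorem}
\label{theorem:converse}
If $\E\|X_k\|_2^2<\infty$ for every $k$, then $P$ is greedy-applicable if and only if $p(V)>0$ for each $V\in\cC$.
\end{theorem}

\section{Application to Other Settings}
\label{section:application}
The same proof gives the two variants in Theorems 5 and 7 of \citet{ichikawa}.

\paragraph{Combinatorial setting}
Here the learner selects a set $\mathcal{I}(\beta)$ of $L$ arms with the highest scores, breaking ties uniformly. The matrix $\bar G_t$ is the average in Eq.~\eqref{eq:average} with $\tilde G_\beta$ replaced by $L^{-1}\E\sum_{k\in\mathcal{I}(\beta)}X_kX_k^\top$. In Assumption \ref{assumption:select} and in $f_\beta$, selection of arm $i$ now means $i\in\mathcal{I}(\beta)$.
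\begin{corollary}
\label{cor:comb}
Under Assumptions \ref{assumption:indep} and \ref{assumption:select}, if $X_i$ follows one of the four bases, then $\phi_\cS(\bar G_t)$ is bounded below by a positive constant independent of $t$ and of the parameters $\beta_s$.
\end{corollary}

\paragraph{Dense parameter setting}
The covariate diversity condition of \citet{bastani} concerns a single random vector $X$. For this setting, take $f_\beta(y)=I[y\ge0]$ and replace $\phi_\cS$ by $\lambda_{\min}$ in Eq.~\eqref{eq:LGM}.\footnote{We use the closed half-space, as does the proof in \citet{ichikawa}. Their Assumption 9 displays the open half-space, which is empty at $\beta=0$.}
\begin{corollary}
\label{cor:dense}
If $X$ follows one of the four bases and $\inf_\beta\Pr(\beta^\top X\ge0)>0$, then
\[
\inf_{\beta\in\R^d}\lambda_{\min}\bigl(\E\bigl[XX^\top I[\beta^\top X\ge0]\bigr]\bigr)>0.
\]
\end{corollary}

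\section{Discussion and Conclusion}
\label{section:conclusion}
We showed that the four bases are greedy-applicable for a common reason: no choice of $\beta$ can concentrate the selected feature on a hyperplane $V^\perp$ with $V\in\cC$. \citet{ichikawa} asked about more general truncated distributions and about correlated arms. Remark \ref{remark:density} and Theorem \ref{theorem:converse} address both questions at the qualitative level.

They also asked how $\phi_0$ depends on $d$, $K$, and the distribution. Like their theorem, Theorem \ref{theorem:main} asserts only that $\phi_0$ exists, and the covering argument does not settle this question.

\appendix
\section{Proofs of the results in Section \ref{section:main}}
The first two subsections form the complete proof of the main theorem.

\subsection{Proof of Lemma \ref{lemma:cover}}
\label{proof:cover}
\begin{proof}
Fix $V\in\cC$. As $\epsilon\downarrow0$, the events
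\[
B_\epsilon:=\bigl\{0<|V^\top X_k|\le\epsilon(1+\|X_k\|_2)\text{ for some }k\in[K]\bigr\}
\]
decrease to the empty set. Choose $\epsilon>0$ with $\Pr(B_\epsilon)\le p(V)/2$. For any $\beta$, with probability at least $p(V)/2$, we have $V^\top X_{a(\beta)}\ne0$ and $B_\epsilon$ does not occur. On this event, every $U$ with $\|U-V\|_2<\epsilon$ satisfies
\[
|U^\top X_{a(\beta)}|\ge|V^\top X_{a(\beta)}|-\epsilon\|X_{a(\beta)}\|_2>\epsilon.
\]
Hence $U^\top\tilde G_\beta U\ge\epsilon^2p(V)/2$ for all $\beta$ and all $U$ in an open ball around $V$. Finitely many of these balls cover the compact set $\cC$, so there is $\kappa>0$ such that
\begin{equation}
\label{eq:uniform}
U^\top\tilde G_\beta U\ge\kappa\qquad\text{for all }U\in\cC\text{ and }\beta\in\R^d.
\end{equation}
By Eq.~\eqref{eq:average}, $\phi_\cS(\bar G_t)\ge\sqrt{s_0\kappa}$, and any positive $\phi_0<\sqrt{s_0\kappa}$ works.
\end{proof}

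\subsection{Proof of Theorem \ref{theorem:main}}
\label{proof:main}
\begin{proof}
Fix $V\in\cC$. By Lemma \ref{lemma:cover}, it suffices to show $p(V)>0$.

For $P_{GM}$ and $P_R$, the feature $X_i$ has a density, so $V^\top X_i\ne0$ almost surely. Thus $p(V)\ge\inf_\beta\Pr(a(\beta)=i)>0$.

For $P_{LGM}$ and $P_D$, generate $X_i$ independently of the other arms by first drawing a component label $J$. Then $c_n(\beta)\le g_{1n}=\Pr(a(\beta)=i\mid J=n)$. Put $m_n:=V^\top M_nV=\E[(V^\top X_i)^2\mid J=n]$ and $m:=\max_nm_n$. If $m_n>0$, then given $J=n$, the variable $V^\top X_i$ is a nondegenerate Gaussian or a nonzero constant, so it is nonzero almost surely. By Eq.~\eqref{eq:LGM}, for every $\beta$,
\[
\frac{\phi_*^2}{s_0}
\le\sum_nw_nc_n(\beta)m_n
\le m\sum_{n:\,m_n>0}\Pr\bigl(a(\beta)=i,\ J=n\bigr)
\le m\Pr\bigl(V^\top X_{a(\beta)}\ne0\bigr).
\]
Since $m$ is finite and does not depend on $\beta$, we obtain $p(V)>0$.
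\end{proof}

\subsection{Proof of Theorem \ref{theorem:mixture}}
\begin{proof}
Taking $t=1$ and $\beta_0=\beta$ shows that $\phi_\cS(\tilde G_\beta(\tilde P))>\phi_0$ for every $\beta$. Dropping the nonnegative contribution of $Q$, we get $V^\top\tilde G_\beta(P)V\ge c\,V^\top\tilde G_\beta(\tilde P)V\ge c\phi_0^2/s_0$ for $V\in\cC$. By Eq.~\eqref{eq:average}, $\phi_\cS(\bar G_t(P))\ge\sqrt c\,\phi_0>c\phi_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:explicit}}
As in \citet{kannan} and \citet{ichikawa}, we isolate the score, which is the only part of a feature that affects its selection.
\begin{proof}
By Eq.~\eqref{eq:coef}, $c_n(\beta)$ is the least eigenvalue of the quadratic form
\begin{equation}
\label{eq:form}
(x,y)\mapsto\E[h_n(Z)(x+yZ)^2]=g_{1n}x^2+2g_{2n}xy+(g_{1n}+g_{3n})y^2.
\end{equation}
Let $Y\sim\mathcal{N}(\mu_n,\Sigma_n)$ and $V\in\R^d$. Take $Z$ to be the standardization of $\beta^\top Y$, or an independent standard normal if $\beta^\top Y$ is constant. In both cases $f_\beta(\beta^\top Y)=h_n(Z)$. By joint Gaussianity, $V^\top Y=x+yZ+W$ for constants $x,y$ and a centered $W$ independent of $Z$. Therefore
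\begin{align*}
\E[f_\beta(\beta^\top Y)(V^\top Y)^2]
&=\E[h_n(Z)(x+yZ)^2]+g_{1n}\E[W^2]\\
&\ge c_n(\beta)\bigl(x^2+y^2+\E[W^2]\bigr)=c_n(\beta)V^\top M_nV.
\end{align*}
The left-hand sides, weighted by $w_n$, sum to $\E[(V^\top X_i)^2I[a(\beta)=i]]\le V^\top\tilde G_\beta V$. This proves the matrix inequality.

If all $\Sigma_n\succ0$, the components have the same null sets. Hence $\sum_nw_ng_{1n}=\Pr(a(\beta)=i)>0$ implies $g_{1n}>0$ for every $n$. Since $x+yZ\ne0$ almost surely when $(x,y)\ne(0,0)$, the form in Eq.~\eqref{eq:form} is then positive definite, and $c_n(\beta)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{theorem:converse}}
\begin{proof}
Sufficiency is Lemma \ref{lemma:cover}. Suppose that $p(V)=0$ for some $V\in\cC$, and let $D:=\max_k(V^\top X_k)^2$, which is integrable. For every $r>0$,
\[
V^\top\tilde G_\beta V\le r\Pr\bigl(V^\top X_{a(\beta)}\ne0\bigr)+\E\bigl[D\,I[D>r]\bigr].
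\]
Taking the infimum over $\beta$ and then letting $r\to\infty$ gives $\inf_\beta\phi_\cS(\tilde G_\beta)=0$. Since $\bar G_1=\tilde G_{\beta_0}$ and $\beta_0$ is arbitrary, $P$ is not greedy-applicable.
\end{proof}

\section{Proofs of the results in Section \ref{section:application}}
The derivation of Eq.~\eqref{eq:uniform} in Appendices \ref{proof:cover} and \ref{proof:main} never uses that $a(\beta)$ maximizes the score. It applies to any family of randomized rules $a(\beta)\in[K]$, based on the current features, for which Assumption \ref{assumption:select} holds and $\Pr(a(\beta)=i\mid X_i)=f_\beta(\beta^\top X_i)$. Likewise, $\cC$ may be any compact set not containing $0$, provided that the quadratic form in Eq.~\eqref{eq:LGM} has a uniform positive lower bound on that set.

\subsection{Proof of Corollary \ref{cor:comb}}
\begin{proof}
Let $a(\beta):=i$ if $i\in\mathcal{I}(\beta)$, and $a(\beta):=\min\mathcal{I}(\beta)$ otherwise. Eq.~\eqref{eq:uniform} holds for this rule. Since $\sum_{k\in\mathcal{I}(\beta)}X_kX_k^\top\succeq X_{a(\beta)}X_{a(\beta)}^\top$, averaging over rounds gives $\phi_\cS(\bar G_t)\ge\sqrt{s_0\kappa/L}$.
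\end{proof}

\subsection{Proof of Corollary \ref{cor:dense}}
\begin{proof}
Take $K=2$, $i=1$, $X_1=X$, and $X_2=0$, and let $a(\beta)=1$ exactly when $\beta^\top X\ge0$. Then $\tilde G_\beta=\E[XX^\top I[\beta^\top X\ge0]]$, and the claim is Eq.~\eqref{eq:uniform} with the unit sphere in place of $\cC$.
\end{proof}

\end{document}
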